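# Hybrid residual–Newton methods can fail for all step lengths in three or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid methods for a square system $F(x)=0$ combine steps along $\pm F$ with inexact Newton steps. Begiato, Custódio and Gomes-Ruggiero prove convergence of such a method when the Jacobian is Lipschitz continuous and uniformly nonsingular. To obtain stationarity without these assumptions, they add a direct search phase. We show that no rule for the step lengths can replace this third phase.

For every $n\ge3$ and every bound $\eta<1$ on the forcing terms, we construct a smooth system with $\|F(x)\|=\|x\|$ on which every sequence of residual and forward inexact Newton steps, started outside a paraboloid, stays away from the root. For iterates confined to a ball of any prescribed radius, the failure persists on a $C^4$-open set of systems whose merit functions are strongly convex on that ball.

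This stable failure is sharp in the dimension and in the set of directions. For a generic system in two variables with bounded level sets, some choice of step lengths yields a critical limit point. The same holds in every dimension if Newton steps may be reversed, or if one fixed pair of poll directions or the second Krylov direction is added.

**Keywords:** Nonlinear equations; spectral residual; inexact Newton; false convergence; direct search; controllability.

## 1 Introduction

We study the limits of line search methods for the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1}$$

The Jacobian of $F$ is denoted by $J$, norms are Euclidean, and the merit function is $f=\|F\|^2$.

Two kinds of search directions are widely used when only values of $F$ are available. Spectral residual methods [13] move along $F(x)$ or $-F(x)$. Inexact Newton methods [7, 12] move along a vector $d$ such that

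$$\|J(x)d+F(x)\|\le\eta\|F(x)\|,\qquad 0\le\eta<1. \tag{2}$$

Begiato, Custódio and Gomes-Ruggiero [1] combine them in a two-phase method, H2P. They prove that $F(x_k)\to0$ if $J$ is Lipschitz continuous and has a uniformly bounded inverse on a convex neighborhood of a level set [1, Theorem 2]. Following Grippo and Sciandrone [10], they also consider a three-phase method, H3P, which polls $n$ pairs of opposite directions when the first two phases fail. For H3P they obtain, with no nonsingularity assumption, that limit points are critical points of $f$ [1, Theorem 1].

The third phase is expensive, so one would like the second guarantee for the first method. One might hope to get it from a better line search, or from a strong assumption on $f$.

Failures of Newton directions alone are well documented. Powell [16] gave a system on which Newton's method with exact line searches converges to a non-critical point. Byrd, Marazzi and Nocedal [5] explained this by the interaction between the direction and the merit function. Mascarenhas [15] and Jarre and Toint [11] gave related examples for least squares and for convex minimization. These results concern step lengths selected by a line search, and full Newton steps do solve Powell's system [8]. The example of Wächter and Biegler [17] does not depend on the merit function, but it uses inequality constraints to cut the steps.

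None of these examples has to withstand a second direction that is available with both signs. There is also reason to expect that such a direction would remove any stable failure, since the flows of two generic vector fields connect any two points [6, 14]. We show that this expectation is right in the plane and wrong in every higher dimension.

1. For $n\ge3$ and $\eta<1$, there is a smooth system with $f(x)=\|x\|^2$ on which the two phases fail for all step lengths, from every starting point outside a paraboloid (Theorem 1). No descent or boundedness condition is imposed on the iterates.

2. For iterates in a prescribed ball, the failure holds on a nonempty $C^4$-open set of systems (Theorem 2).

3. For generic systems and bounded level sets, there is no such obstruction when $n=2$. There is none in any dimension if one allows reversed Newton steps, steps along $\pm h$ for one fixed $h\neq0$, or steps along $\pm JF$ (Theorem 3).

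Treating step lengths as controls is an established point of view [2]. The proof of Theorem 3 adapts Lobry's genericity argument [14] to two fields that are both determined by $F$. The use of reversed Newton directions goes back to Branin [3].

Section 2 defines the class of methods. Sections 3, 4 and 5 prove the three theorems, and Section 6 discusses their scope.

## 2 Step length rules and convex barriers

We write $B_R=\{x:\|x\|\le R\}$. For a vector field $V$ and a function $g$, we write $\partial_Vg=\nabla g^\top V$. The adjugate of a matrix $A$ is denoted by $\operatorname{adj}A$.

**Definition 2.1** An *$\eta$-step* from $x$ leads to a point

$$x^+=x+\alpha F(x)+\lambda d,\qquad \alpha\in\mathbb R,\quad\lambda\ge0, \tag{3}$$

where $d$ satisfies (2). No $d$ is needed if $\lambda=0$. An *$\eta$-sequence* is a sequence in which each $x_{k+1}$ is obtained from $x_k$ by an $\eta$-step.

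The choice of $\alpha$, $\lambda$ and $d$ may use complete knowledge of $F$. The definition covers H2P with forcing terms at most $\eta$, whatever its other parameters. It also covers DFSANE [13] and alternations of nonlinear Richardson and Newton–Krylov steps [4] that satisfy (2).

The line search of H2P allows increases $\zeta_k$ with $\zeta=\sum_k\zeta_k<\infty$. By [1, Proposition 3.1], its iterates satisfy

$$f(x_k)\le f(x_0)+\zeta. \tag{4}$$

For the tolerances implemented in [1], we have $\zeta_k\le f(x_0)/(k+1)^{1.1}$ and hence $\zeta\le11f(x_0)$.

Our examples rest on the following criterion. Its first condition is the familiar reason why explicit steps along a rotation field spiral outwards.

**Lemma 2.1** *Let $\Psi:\mathbb R^n\to\mathbb R$ be convex and differentiable at $x$. Suppose that, at $x$, there is a vector $u$ with*

$$\nabla\Psi^\top F=0,\qquad \nabla\Psi=-J^\top u,\qquad u^\top F\ge\eta\|u\|\|F\|. \tag{5}$$

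*Then $\Psi(x^+)\ge\Psi(x)$ for every $\eta$-step from $x$.*

**Proof** If $d$ satisfies (2), then $\nabla\Psi^\top d=u^\top F-u^\top(Jd+F)\ge0$. Hence $\nabla\Psi^\top(x^+-x)\ge0$, and convexity gives the result. ∎

## 3 A system that traps the two-phase method

Fix $n\ge3$ and $\eta\in[0,1)$, and let $\omega=5/(1-\eta)$. Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and $\rho=\|x\|$. The barrier will be the nonnegative convex function

$$\Phi(x)=\rho+z,\qquad\text{with}\quad \nabla\Phi=(y,\Phi)/\rho\quad\text{for }x\neq0. \tag{6}$$

Its positive level sets are paraboloids with focus at the origin. We have $\Phi\le2\rho$ and $\|y\|^2=\Phi(2\rho-\Phi)$. The function $\Phi^2$ is also convex. Since $\nabla\Phi^\top x=\Phi$,

$$\nabla^2(\Phi^2)=2\nabla\Phi\nabla\Phi^\top+\frac{2\Phi}{\rho}\Big(I-\frac{xx^\top}{\rho^2}\Big)\succ0\qquad\text{where }\Phi>0. \tag{7}$$

We make $F$ tangent to these paraboloids and encode $\Phi+f$ in its direction. An exact Newton direction keeps the direction of $F$ fixed to first order and decreases $f$, so it must increase $\Phi$. The factor $\omega$ makes this effect strong enough to survive inexactness.

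The construction has two parameters, $\varepsilon\in(0,1]$ and $\delta\in[0,1]$. Theorem 1 uses $\varepsilon=1$ and $\delta=0$, and positive $\delta$ is needed only in Section 4. For an angle $\theta$, put

$$a=(\cos\theta,\sin\theta,0,\dots,0),\quad b=(-\sin\theta,\cos\theta,0,\dots,0),\quad p=a^\top x,\quad q=b^\top x. \tag{8}$$

Let $\hat y=(0,0,y_3,\dots,y_{n-1},0)$, with $\hat y=0$ if $n=3$. Where $\Phi>0$, define

$$G=a+\varepsilon\hat y-\frac{p+\varepsilon\|\hat y\|^2}{\Phi}\,e_n. \tag{9}$$

The angle $\theta=\theta(x)$ is determined on $D_\delta=\{x:\delta\omega\rho^2<1/2\}$ by

$$\theta=\omega\,(\Phi+\rho^2-\delta pq). \tag{10}$$

For $\delta=0$ this is an explicit formula on all of $\mathbb R^n$. In general, $\partial(pq)/\partial\theta=q^2-p^2$ has absolute value at most $\rho^2$, so the right side of (10) is a contraction in $\theta$. The solution is therefore unique, and it is smooth in $(x,\delta)$ for $x\ne0$ by the implicit function theorem.

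Choose smooth functions $\chi_0,\chi_1,\chi_2:\mathbb R\to[0,1]$ with sum one such that

- $\chi_0=1$ on $(-\infty,1/4]$ and $\chi_0=0$ on $[1/2,\infty)$;
- $\chi_2=0$ on $(-\infty,1/2]$ and $\chi_2=1$ on $[3/4,\infty)$.

Define $F$ on $D_\delta$ by $F(0)=0$ and

$$H=\chi_0(\Phi)\,x+\chi_1(\Phi)\,e_n+\chi_2(\Phi)\,G,\qquad F=\big(\rho^2-\delta\chi_2(\Phi)pq\big)^{1/2}\frac{H}{\|H\|}. \tag{11}$$

**Lemma 3.1** *The map $F$ is of class $C^\infty$ on $D_\delta$. It equals $x$ where $\Phi\le1/4$, in particular on $B_{1/8}\cap D_\delta$. Moreover, $f=\rho^2-\delta\chi_2(\Phi)pq\ge\rho^2/2$.*

**Proof** The inequality follows from $|pq|\le\rho^2/2$, and the identity $F(x)=x$ is immediate from (11). For smoothness, it suffices to show that $H$ vanishes only at the origin.

If $\chi_2>0$, then $\chi_0=0$ and the first two components of $H$ form a vector of norm $\chi_2$. If $\chi_2=0$ and $H=0$, then $x$ is a nonpositive multiple of $e_n$. Thus $\Phi=0$, which gives $H=x$ and $x=0$. ∎

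### 3.1 Analysis of the iterates

On the open set $U=\{x\in D_\delta:\Phi>3/4\}$ we have $F=\sqrt f\,G/\|G\|$ and $\theta=\omega(\Phi+f)$. We first verify the conditions of Lemma 2.1.

**Proposition 3.1** *There is a smooth field $u$ on $U$ such that $\nabla\Phi^\top F=0$ and $\nabla\Phi=-J^\top u$. Where $\Phi\ge1$, it satisfies*

$$u^\top F-\eta\|u\|\|F\|\ge(1-\eta)^2\rho^2. \tag{12}$$

**Proof** Equations (6) and (9) give $\nabla\Phi^\top G=0$.

Write $F=cG$ with $c=\|F\|/\|G\|$. The first two components of $F$ are $c(\cos\theta,\sin\theta)$, so $J^\top b=c\nabla\theta$. Therefore

$$\nabla\Phi=\frac{\nabla\theta}{\omega}-\nabla f=-J^\top u,\qquad u=2F-\frac{b}{c\,\omega}.$$

Suppose that $\Phi\ge1$, so that $\rho\ge1/2$. The Cauchy–Schwarz inequality gives

$$\|G\|^2\le\|a+\varepsilon\hat y\|^2\Big(1+\frac{\|y\|^2}{\Phi^2}\Big)\le(1+\rho^2)\frac{2\rho}{\Phi}\le20\rho^4.$$

Hence $\|G\|/\omega\le(1-\eta)\rho^2$. Using $b^\top F=0$ and $2f\ge\rho^2$, we obtain

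$$u^\top F-\eta\|u\|\|F\|\ge2f-\eta\Big(2f+\frac{\|G\|}{\omega}\Big)\ge(1-\eta)^2\rho^2.\qquad∎$$

The next proposition locates the singular points of $J$. On $U$, define

$$\tau=\frac{\delta p\,\Phi}{\rho}-2q,\qquad Y=b-\frac q\Phi\,e_n. \tag{13}$$

**Proposition 3.2** *We have $\partial_Y\Phi=0$ on $U$. There are a smooth nowhere vanishing function $m$ and a smooth field $w_0$ on $U$ such that $\tau=m\det J$ and $JY=\tau w_0$.*

**Proof** The first claim follows from (6). Differentiating (8) and (10) gives

$$\nabla p=a+q\nabla\theta,\qquad\nabla q=b-p\nabla\theta,\qquad\nabla\theta=\kappa(\nabla\Phi+\ell), \tag{14}$$

where $\ell=2x-\delta(qa+pb)$ and $\kappa=\omega/(1+\omega\delta(q^2-p^2))>0$.

We can write $F=\Lambda\circ\Gamma$, with

$$\Gamma=(\theta,G_3,\dots,G_n,\Phi),\qquad\Lambda(\theta,g,\phi)=\Big(\frac\theta\omega-\phi\Big)^{1/2}\frac{(\cos\theta,\sin\theta,g)}{(1+\|g\|^2)^{1/2}}.$$

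The map $\Lambda$ is a local diffeomorphism, because $(\theta,g)$ are local coordinates on the unit sphere and $\phi$ then determines the radius.

For $3\le j<n$ we have $\nabla G_j=\varepsilon e_j$. The gradient $\nabla G_n$ equals $-a/\Phi$ plus a combination of $\nabla\theta,\nabla\Phi,e_3,\dots,e_{n-1}$. By row operations, $\det J$ is thus a smooth nowhere vanishing multiple of

$$\det[\ell,e_3,\dots,e_{n-1},a,\nabla\Phi].$$

Computed in the orthonormal basis $a,b,e_3,\dots,e_n$, this determinant is, up to a fixed sign,

$$(\ell^\top b)(\nabla\Phi^\top e_n)-(\ell^\top e_n)(\nabla\Phi^\top b)=\frac{(2q-\delta p)\Phi-2zq}{\rho}=-\tau.$$

This proves the existence of $m$.

Finally, $\ell^\top Y=2q-\delta p-2zq/\Phi=-\rho\tau/\Phi$. By (14),

$$\partial_Y\theta=-\kappa\rho\tau/\Phi,\qquad\partial_Yp=q\,\partial_Y\theta,\qquad\partial_Yq=1-p\,\partial_Y\theta. \tag{15}$$

Also, $\partial_YG_j=0$ for $3\le j<n$, and $\partial_YG_n=-\partial_Yp/\Phi$. So the derivative of $\Gamma$ along $Y$ is $\tau$ times a smooth field, and the same holds for $JY$. ∎

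**Theorem 1** *Let $n\ge3$, $\eta\in[0,1)$ and $T=\{x:\Phi(x)\ge1\}$. There is a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

1. *$\|F(x)\|=\|x\|$ for all $x$, and $F(x)=x$ near the origin.*
2. *$J$ is nonsingular almost everywhere in $T$.*
3. *Every $\eta$-sequence with $x_0\in T$ stays in $T$ and satisfies, for all $k$,*
$$\|F(x_k)\|\ge\tfrac12\Phi(x_0)\ge\tfrac12,\qquad\|\nabla f(x_k)\|\ge1.$$

*The fraction of the volume of $B_R$ occupied by $T$ tends to one as $R\to\infty$.*

**Proof** Take $\varepsilon=1$ and $\delta=0$. Part 1 is Lemma 3.1.

By Proposition 3.2, $J$ is singular in $T$ exactly where $q=0$. On a circle $(y_1,y_2)=r(\cos t,\sin t)$, with $r>0$ and the other coordinates fixed, $\theta$ is constant and $q=r\sin(t-\theta)$ has two zeros. Part 2 follows from Fubini's theorem.

By Proposition 3.1, Lemma 2.1 and induction, $\Phi(x_k)$ is nondecreasing. Part 3 follows because $\Phi\le2\rho$ and $\nabla f=2x$. The volume statement holds because $\Phi$ is positively homogeneous and vanishes only on a half-line. ∎

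Thus H2P, with forcing terms at most $\eta$ and $x_0\in T$, either breaks down or generates a sequence with no critical limit point. In contrast, exact line searches along any $n$ orthogonal directions solve this system.

In practice, (2) is tested with finite differences. Unrestarted finite-difference GMRES, started at zero with increment $\sigma$, is exact GMRES for a matrix $J+E$, where $\|E\|=O(\sigma)$ on bounded sets [12, Section 6.2]. The next result bounds how fast such errors can carry the iterates across the barrier.

**Corollary 3.1** *Let $F$ be the map constructed for Theorem 1, and let $R\ge1$. There is $c>0$, depending only on $F$ and $R$, with the following property. Suppose that $x_0,\dots,x_k\in B_R$, and that each step is either a multiple of $F$ or a positive multiple of a vector $d$ with*

$$\|(J+E)d+F\|\le\eta\|F\|,\qquad\|E\|\le\sigma,$$

*where $E$ may change from step to step. If $\Phi(x_0)\ge2$ and $\Phi(x_k)<1$, then $k\ge c\,\sigma^{-2}$.*

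**Proof** Let $Q=\Phi^2$. It is convex, and by (7) its Hessian is uniformly positive definite near the compact set $T\cap B_R$. Hence there is $c_1>0$ such that

$$Q(x+s)\ge Q(x)+\nabla Q(x)^\top s+c_1\|s\|^2\qquad(x\in T\cap B_R,\ \|s\|\le2R).$$

For a direction $d$ as in the statement, Proposition 3.1 gives $\nabla\Phi^\top d\ge-\sigma\|u\|\|d\|$. So every step $s$ from $T\cap B_R$ satisfies $\nabla Q^\top s\ge-c_2\sigma\|s\|$ for a constant $c_2$. Such a step decreases $Q$ by at most $c_2^2\sigma^2/(4c_1)$. By the first exit from $T$, the total decrease exceeds $3$. ∎

## 4 An open set of systems that trap the two-phase method

The two equalities in (5) are destroyed by perturbations of $F$, so Theorem 1 might seem to depend on a coincidence. We show that, for small $\delta>0$, every nearby system has a barrier of its own.

Fix $R>1$ and take $\varepsilon=\delta>0$, small enough that $B_{R+1}\subset D_\delta$. In this section,

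$$U=\{\Phi>3/4,\ \rho<R+1\},\qquad K=\{\Phi\ge1,\ \rho\le R\}.$$

A barrier must be constant along $F$. On the singular set $\{\tau=0\}$, its derivative along the kernel vector $Y$ must also vanish. It must then be constant along the field

$$Z=(\partial_F\tau)\,Y-(\partial_Y\tau)\,F, \tag{16}$$

which is tangent to that set. The following proposition provides increasing functions along $F$ and $Z$, which will let us impose both requirements after a perturbation.

**Proposition 4.1** *For all sufficiently small $\delta>0$:*

1. *$\partial_F\tau>0$ on $U$;*
2. *$\partial_Zp>0$ on $U\cap\{\tau=0\}$;*
3. *$Y=(\operatorname{adj}J)w$ for a smooth field $w$ on $U$.*

**Proof** All $O(\cdot)$ terms are uniform on $U$ as $\delta\to0$. Since $F$ is a positive multiple of $G$, we may differentiate along $G$.

We have $a^\top G=1$, $b^\top G=0$ and $x^\top G=(p+\delta\|\hat y\|^2)\rho/\Phi$. By (14),

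$$\partial_G\theta=\frac{2\omega\rho}{\Phi}\,p+O(\delta),\qquad\partial_Gp=1+q\,\partial_G\theta,\qquad\partial_Gq=-p\,\partial_G\theta.$$

It follows that

$$\partial_G\tau=\frac{4\omega\rho}{\Phi}\,p^2+\frac{\delta\Phi}{\rho}+O(\delta|p|+\delta^2)\ge p^2+\frac{3\delta}{4(R+1)}-C(\delta|p|+\delta^2)$$

for a constant $C$. As $C\delta|p|\le p^2+C^2\delta^2/4$, this is positive for small $\delta$.

Where $\tau=0$, we have $q=O(\delta)$ and so $\partial_Gp=1+O(\delta)$. There (15) gives $\partial_Yp=0$ and $\partial_Yq=1$, whence $\partial_Y\tau=-2+O(\delta)$. Therefore $\partial_Zp=-(\partial_Y\tau)\,\partial_Fp>0$.

Multiplying $JY=\tau w_0$ by $m\operatorname{adj}J$ gives $\tau Y=\tau(\operatorname{adj}J)\,mw_0$. The set $\{\tau\ne0\}$ is dense in $U$ by part 1, so part 3 holds with $w=mw_0$. ∎

The difference $f-\rho^2=-\delta\chi_2(\Phi)pq$ is $O(\delta)$ in $C^2(B_{R+1})$. We now fix $\delta$ so that Proposition 4.1 holds and $\nabla^2f\succeq\frac32I$ on $B_{R+1}$.

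### 4.1 Stability analysis

We use a version of the method of characteristics with a cutoff.

**Lemma 4.1** *Let $V$ be a $C^2$ field and $t$ a $C^3$ function on $U$. Let $\psi$ be a smooth function with compact support in $U$, and suppose that $\partial_Vt>0$ on this support. Denote by $\varphi_s$ the flow of $\psi V/\partial_Vt$, extended by zero to $\mathbb R^n$, and put*

$$\pi(x)=\varphi_{-\psi(x)t(x)}(x),$$

*where $\psi t$ is also extended by zero. Then:*

1. *$\pi$ maps $\operatorname{supp}\psi$ into itself, and fixes all other points and all zeros of $t$;*
2. *the derivative of $\pi$ along $V$ vanishes on every open set where $\psi=1$;*
3. *if $\partial_V\Phi=0$ on $U$, then $\Phi\circ\pi=\Phi$;*
4. *$\pi$ is of class $C^2$ and depends continuously, in the $C^2$ norm, on $(V,t)\in C^2\times C^3$.*

**Proof** Parts 1 and 3 follow from the definition. Part 4 is the standard dependence of a flow on its initial point and on its compactly supported field.

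If $\psi=1$ near $x$, then $t(\varphi_s(x))=t(x)+s$ for small $|s|$. Hence

$$\pi(\varphi_s(x))=\varphi_{-t(x)-s}(\varphi_s(x))=\pi(x),$$

which proves part 2. ∎

**Proposition 4.2** *For every $\tilde F$ sufficiently close to $F$ in $C^4(B_{R+1};\mathbb R^n)$, there is $\tilde\Phi:\mathbb R^n\to[0,\infty)$ such that $|\tilde\Phi-\Phi|\le1/2$, the function $\tilde\Phi^2$ is convex, and (5) holds for $\tilde F$ and $\Psi=\tilde\Phi^2$ at every point of $K$.*

**Proof** Limits and $o(1)$ terms refer to $\tilde F\to F$ in $C^4$. The objects $m,w,p,u$ remain those of $F$. With $\tilde J$ the Jacobian of $\tilde F$, put

$$\tilde\tau=m\det\tilde J,\qquad\tilde Y=(\operatorname{adj}\tilde J)w,\qquad\tilde Z=(\partial_{\tilde F}\tilde\tau)\tilde Y-(\partial_{\tilde Y}\tilde\tau)\tilde F.$$

On compact subsets of $U$, we have $\tilde\tau\to\tau$ in $C^3$ and $\tilde Z\to Z$ in $C^2$.

*Step 1: definition and convexity.* Let $K_0=K\cap\{\tau=0\}$. By Proposition 4.1, we can choose cutoffs $\psi_1,\psi_2$ with compact support in $U$ such that

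- $\psi_1=1$ on an open set $U_1\supset K$;
- $\psi_2=1$ on an open set $U_2\supset K_0$, and $\partial_Zp>0$ on $\operatorname{supp}\psi_2$.

For $\tilde F$ close to $F$, Lemma 4.1 applies to $(\tilde F,\tilde\tau,\psi_1)$ and to $(\tilde Z,p,\psi_2)$. Call the resulting maps $\pi_1$ and $\pi_2$, and set

$$\tilde\Phi=\Phi\circ\pi_2\circ\pi_1.$$

Since $\partial_F\Phi=\partial_Z\Phi=0$ on $U$, the choice $\tilde F=F$ gives $\tilde\Phi=\Phi$. Thus $\tilde\Phi-\Phi$ tends to zero in $C^2$, and it is supported in a fixed compact subset of $U$. For $\tilde F$ close enough, $|\tilde\Phi-\Phi|\le1/2$. By (7), $\tilde\Phi^2$ is then convex near every point, and hence convex.

*Step 2: two orthogonality relations.* By part 2 of Lemma 4.1,

$$\nabla\tilde\Phi^\top\tilde F=0\qquad\text{on }U_1. \tag{17}$$

The set $S=\{x\in U_1\cap U_2:\tilde\tau=0\}$ is a hypersurface, because $\partial_{\tilde F}\tilde\tau>0$. The field $\tilde Z$ is tangent to it, because $\partial_{\tilde Z}\tilde\tau=0$. On $S$ we have $\tilde\Phi=\Phi\circ\pi_2$, so $\partial_{\tilde Z}\tilde\Phi=0$ there. Together with (17), this gives $\partial_{\tilde Y}\tilde\Phi=0$ on $S$.

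On $S$ we also have $\tilde Y\neq0$, since $\partial_{\tilde Z}p>0$. Hence $\operatorname{adj}\tilde J\ne0$, the matrix $\tilde J$ has rank $n-1$, and $\tilde Y$ spans its kernel. Therefore

$$\nabla\tilde\Phi\perp\ker\tilde J\qquad\text{on }S. \tag{18}$$

*Step 3: the multiplier.* Let $\xi=-\nabla\tilde\Phi-\tilde J^\top u$ and $g=(\operatorname{adj}\tilde J)^\top\xi$. Both tend to zero in $C^1$ on compact subsets of $U$. By (18), $\xi\perp\ker\tilde J$ on $S$. The columns of $\operatorname{adj}\tilde J$ lie in this kernel, so $g=0$ on $S$. We claim that

$$\|g(x)\|\le o(1)\,|\tilde\tau(x)|\qquad\text{uniformly on }K. \tag{19}$$

Choose a compact neighborhood $N$ of $K_0$ and constants $c,s_0>0$ with the following property. For $x\in N$, the segment $\{x+sF(x):|s|\le s_0\}$ lies in $U_1\cap U_2$, and $\frac{d}{ds}\tau(x+sF(x))\ge2c$ on it. For $\tilde F$ close enough, the corresponding derivative of $\tilde\tau$ is at least $c$. Moreover, $|\tilde\tau|\ge c_1$ on $K\setminus N$, for a fixed $c_1\in(0,cs_0]$.

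Where $|\tilde\tau(x)|\ge c_1$, (19) is immediate. Otherwise $x\in N$, and the segment through $x$ meets $S$ at some $s$ with $|s|\le|\tilde\tau(x)|/c$. The mean value inequality for $g$ then gives (19).

We can now solve $\tilde J^\top v=\xi$ at each $x\in K$, with $v=o(1)$ uniformly.

- If $\tilde\tau(x)\ne0$, take $v=mg/\tilde\tau$ and use (19).
- If $\tilde\tau(x)=0$, then $x\in S$ and $\xi$ lies in the range of $\tilde J^\top$. Take the solution of least norm. Its norm is at most $\|\xi\|$ divided by the second smallest singular value of $\tilde J$. This singular value is bounded below on $K$, because $(\operatorname{adj}J)w=Y$ never vanishes and $\tilde J\to J$.

The vector $\tilde u=u+v$ satisfies $\nabla\tilde\Phi=-\tilde J^\top\tilde u$. By the positive margin in (12), it also satisfies $\tilde u^\top\tilde F\ge\eta\|\tilde u\|\|\tilde F\|$ once $\tilde F$ is close enough to $F$. With (17), this gives (5) for $\tilde\Phi^2$, with multiplier $2\tilde\Phi\tilde u$. ∎

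**Theorem 2** *Let $n\ge3$, $\eta\in[0,1)$ and $R>1$. There is a nonempty open set $\mathcal U\subset C^4(B_{R+1};\mathbb R^n)$ such that every $\tilde F\in\mathcal U$, with merit function $\tilde f$, has the following properties.*

1. *$\nabla^2\tilde f\succeq I$ on $B_{R+1}$, and $\tilde F$ has a root $x_*\in B_{1/8}$ with nonsingular Jacobian.*
2. *Every $\eta$-sequence for $\tilde F$ that lies in $B_R$ and has $\Phi(x_0)\ge2$ satisfies, for all $k$,*
$$\Phi(x_k)\ge1,\qquad\|x_k-x_*\|\ge\tfrac38,\qquad\|\nabla\tilde f(x_k)\|\ge\tfrac38.$$

**Proof** Let $\mathcal U$ be a small neighborhood of $F$. The Hessian bound follows from $\nabla^2f\succeq\frac32I$. The map $x\mapsto x-\tilde F(x)$ is $C^1$-small on $B_{1/8}$, so it is a contraction of this ball into itself. Its fixed point is the required root.

Let $\tilde\Phi$ be given by Proposition 4.2. Then $\tilde\Phi(x_0)\ge3/2$. If $\tilde\Phi(x_k)\ge3/2$, then $x_k\in K$, and Lemma 2.1 gives $\tilde\Phi(x_{k+1})\ge\tilde\Phi(x_k)$. By induction, $\Phi(x_k)\ge1$ and $\|x_k\|\ge1/2$ for all $k$. Strong convexity now gives $\|\nabla\tilde f(x_k)\|\ge\|x_k-x_*\|\ge3/8$. ∎

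**Remark 1** For H2P, the restriction to $B_R$ can be deduced from (4). Suppose that $\tilde F$ is defined on $\mathbb R^n$ and that $\|\tilde F(x)\|$ differs from $\|x\|$ by at most one. With the tolerances of [1], we get $\|x_k\|\le\sqrt{12}\,(\|x_0\|+1)+1$. This is at most $R$ when $R\ge34$ and $\|x_0\|\le R/4$.

**Remark 2** Polynomial maps are dense in $C^4(B_{R+1};\mathbb R^n)$. Hence $\mathcal U$ contains a nonempty open set of polynomial systems of every sufficiently large degree.

## 5 Generic systems in the plane and with other directions

We now show that Theorem 2 fails in dimension two, and for slightly larger sets of directions. A property is *generic* if it holds on a residual subset of $C^\infty(\mathbb R^n;\mathbb R^n)$ in the Whitney topology. Such subsets are dense.

We use two classical results.

- **Thom's transversality theorem** [9, Chapter II]. If a submanifold of the space of $r$-jets has codimension greater than $n$, then the $r$-jet of a generic map never meets it.
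- **The Chow–Rashevskii theorem** [6]. Suppose that two smooth fields and their iterated Lie brackets span $\mathbb R^n$ at each point of a connected open set. Then any two points of the set are joined within it by finitely many integral arcs of these fields, followed forwards or backwards.

For a field $V$, let $V_0=V$ and $V_{k+1}=[F,V_k]=V_k'F-JV_k$.

**Lemma 5.1** *Fix $h\in\mathbb R^n\setminus\{0\}$. For generic $F$, the following statements hold at every $x$ with $F(x)\ne0$.*

1. *The vectors $V_1,\dots,V_{2n}$ span $\mathbb R^n$ for $V=h$, for $V=JF$ and, if $J(x)$ is nonsingular, for $V=J^{-1}F$.*
2. *Along the integral curve of $F$ through $x$, there are arbitrarily small times at which $J$ is nonsingular.*
3. *If $n=2$ and $JF=0$, then $F''[F,F]$ is not a multiple of $F$.*

**Proof** By induction on $k\ge1$, in the three cases of part 1 the vector $V_k$ equals

$$-F^{(k)}[F,\dots,F,h],\qquad F^{(k+1)}[F,\dots,F],\qquad-J^{-1}F^{(k+1)}[F,\dots,F,V],$$

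respectively, plus terms involving only derivatives of lower order. Evaluation at a fixed tuple of nonzero vectors maps the symmetric multilinear maps onto $\mathbb R^n$. The map from the jet of $F$ to $(V_1,\dots,V_{2n})$ is thus triangular with surjective diagonal blocks. It is a submersion where $F\neq0$ and, in the third case, $\det J\ne0$.

The $n\times2n$ matrices of rank $r<n$ form a manifold of codimension $(n-r)(2n-r)>n$. Thom's theorem gives part 1.

For part 2, let $J_k$ be the $k$-th time derivative of $J$ along the integral curve. It equals $F^{(k+1)}[F,\dots,F,\,\cdot\,]$ plus terms of lower order. In coordinates where $F(x)=e_1$, the entries of this leading term are distinct partial derivatives. So $(J_0,\dots,J_n)$ is again a submersion of the jet.

If $J$ were singular along an arc, it would have constant rank $r<n$ on a subarc. There, $(J_0,\dots,J_n)$ would lie in the manifold of $n$-jets of curves of matrices of rank $r$. This manifold has codimension $(n+1)(n-r)^2>n$, so a generic map avoids it.

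For part 3, the equations $JF=0$ and $\det[F,F''[F,F]]=0$ are three independent conditions on 2-jets with $F\ne0$. ∎

**Theorem 3** *Fix $h\ne0$ and let $F$ be generic. Allow steps along $\pm F$, together with any one of the following kinds of steps:*

*(a) positive multiples of the Newton direction $-J^{-1}F$, when $n=2$;*

*(b) multiples of either sign of the Newton direction, for any $n$;*

*(c) multiples of either sign of $h$, for any $n$;*

*(d) multiples of either sign of $JF$, for any $n$.*

*Let $c\in\mathbb R$ and let $\Omega$ be a bounded connected component of $\{f<c\}$. From every $x_0\in\Omega$ there is a sequence of allowed steps that stays in $\Omega$ and has a critical point of $f$ as a limit point.*

**Proof** Let $\mathcal R$ be the set of points reachable from $x_0$ by finitely many allowed steps, with all iterates in $\Omega$. Put $A=\overline{\mathcal R}\cap\Omega$.

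Each allowed direction is continuous on its open domain. Hence an allowed step from a point of $A$ that ends in $\Omega$ ends in $A$. By the convergence of Euler's method, $A$ also contains every integral arc of an allowed direction that starts in $A$ and stays in $\Omega$.

Let $\bar x$ minimize $f$ on the compact set $\overline{\mathcal R}$. Since $f(\bar x)<c$ and $f=c$ on the boundary of $\Omega$, we have $\bar x\in A$. We claim that $\nabla f(\bar x)=0$. Suppose not, so that $F(\bar x)\neq0$.

*Cases (c) and (d).* By Lemma 5.1 and the Chow–Rashevskii theorem, $A$ contains a ball around $\bar x$. Thus $\bar x$ is a local minimizer of $f$, a contradiction.

*Case (b).* A short integral arc of $F$ leads from $\bar x$ to a point of $A$ where $J$ is nonsingular. As before, $A$ contains a ball around that point. Flowing back along $F$ shows that $A$ contains a neighborhood of $\bar x$, which gives the same contradiction.

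*Case (a).* Small steps along $\pm F$ cannot decrease $f$, so $\nabla f^\top F=0$ at $\bar x$. The matrix $J(\bar x)$ is singular, since otherwise a short Newton step would decrease $f$. Its kernel is orthogonal to $\nabla f=2J^\top F\ne0$. As $n=2$, the kernel is the whole line orthogonal to $\nabla f$, and hence $JF=0$.

By Lemma 5.1, the vector $v=F''[F,F]$ at $\bar x$ is not a multiple of $F$. Thus $\nabla f^\top v\ne0$. The integral curve $\gamma$ of $F$ through $\bar x$ has $\gamma''(0)=JF=0$ and $\gamma'''(0)=v$. For small $t$ of either sign, $\gamma(t)\in A$, and one residual step gives

$$\gamma(t)-tF(\gamma(t))=\gamma(t)-t\gamma'(t)=\bar x-\tfrac13t^3v+O(t^4)\in A.$$

For one sign of $t$, the value of $f$ at this point is below $f(\bar x)$, a contradiction.

The claim follows, so $\mathcal R$ contains points with arbitrarily small gradient. This holds for every starting point in $\Omega$. Concatenating finite sequences gives a bounded sequence with $\liminf_k\|\nabla f(x_k)\|=0$. ∎

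**Remark 3** Genericity cannot be omitted in (c) or (d) when $n\ge3$. In (10) and (11), take $\delta=0$ and replace $\Phi$ by $z$ and $G$ by $a$. Then $H$ still vanishes only at the origin, and $\|F(x)\|=\|x\|$. The computation in Proposition 3.1, now with $\|G\|=1$, gives (5) for $\Psi=z$ on $\{z\ge1\}$.

This half-space is therefore invariant under $\eta$-steps and under all steps orthogonal to $e_n$. The latter include steps along $JF$. After an orthogonal change of coordinates, they also include any $n-1$ prescribed pairs of poll directions. So a third phase with fixed directions needs $n$ pairs to work for every system. In this variant, $J$ is singular throughout the half-space.

## 6 Final remarks

For $n\ge3$, the stationarity guarantee that [1] gives for H3P does not extend to H2P, whatever spectral parameter or acceptance rule is used. Nor can the hypothesis on the Jacobian in [1, Theorem 2] be replaced by any condition on the merit function that $\|x\|^2$ satisfies, such as strong convexity or an error bound. For bounded iterates, small perturbations of the system need not remove the failure.

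The results have three limitations. Theorems 1 and 2 concern directions that satisfy (2) for the true Jacobian; for finite-difference errors we have only the lower bound of Corollary 3.1. The open set in Theorem 2 depends on $n$, $\eta$ and $R$, and we do not estimate its size. Finally, Theorem 3 shows that suitable step lengths exist, but gives no practical rule for finding them. Such a rule would be useful in case (d), since GMRES already approximates $JF$ in its first iteration.
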